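# Sharp limits for model functions in path-following for contact problems in linear elasticity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Path-following methods for penalized contact problems (without shift) choose the penalty parameter by means of a rational model of the path-value function. We determine how accurate any deterministic model can be if it is built from values and first derivatives of this function at $N+1$ adaptively chosen points of a parameter interval. Consider a fixed elastic body and a compact interval beyond a threshold that depends on the body. The optimal relative error, in the worst case over loads and gaps, is of exact order $N^{-3}$ if the normal contact operator satisfies a maximum principle, and of exact order $N^{-2}$ if it does not. Both cases occur, and in the second the rational model has optimal order. For a family of bodies with a flat piece of contact boundary and a suitably placed clamp of arbitrarily small size, we compute the optimal error exactly. The rational model attains it up to a factor of four.

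*MSC:* 49M30; 74M15; 65K10; 41A46

*Keywords:* Contact problems; Path-following; Model functions; Maximum principle; Optimal recovery; Lower bounds

## 1. Introduction

The Signorini problem describes an elastic body that may touch, but not penetrate, a rigid foundation [8]. A common way to solve it is to penalize penetration with a parameter $\gamma$ and to follow the resulting solutions as $\gamma\to\infty$. The minimal penalized energy $V(\gamma)$, called the path-value function, and its derivative are by-products of each solve. They can therefore be used to steer $\gamma$.

Hintermüller and Kunisch [6] proposed to fit the model $C_1-C_2/(E+\gamma)$ to these values, in a setting that covers obstacle problems. Stadler [16] carried the strategy over to linear elasticity. He pointed out that a maximum principle is in general not available there, and observed that the model nevertheless matches $V$ closely. In this paper we ask how far the model can be improved, and whether the loss of the maximum principle has a price.

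We consider all deterministic procedures that evaluate $V-V(0)$ and $\dot V$ at $N+1$ adaptively chosen points of an interval and then return a model on that interval. The rational model yields the relative error $O(N^{-2})$ for every contact problem. Our main result is a dichotomy for each fixed body, on intervals of sufficiently large parameters. If the normal contact operator violates the maximum principle, however slightly, no procedure has a better worst-case order than $N^{-2}$. If it satisfies the principle, the optimal order is $N^{-3}$.

For certain bodies with a small clamp we go further. Their path-value functions approximate every function allowed by two concavity conditions, and this gives the exact optimal error. We also show that the parameter update of [6,16] reaches its target only if the model is exact from the current parameter onwards. The lower bounds use Lipschitz gap functions, with no uniform bound on the Lipschitz constant. They do not apply to procedures that inspect the displacement field.

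Model functions are also used in Tikhonov regularization [9,10]. One-sided rational bounds for linear least squares problems [3] and the convexity of trade-off curves [1] are classical, and our Theorem 1 is an elementary relative of these facts. For an abstract class of concavely parameterized problems, it is shown in [2] that an $\varepsilon$-approximate solution path needs $\Theta(\varepsilon^{-1/2})$ points; see [14] for the approximation of convex functions. Such bounds do not decide what happens for a given differential operator, as the order $N^{-3}$ shows. We borrow the use of indistinguishable inputs and of adaptive bisection from information-based complexity [11]. The main new step is to realize the indistinguishable inputs by contact problems on one prescribed body. The number of inner active set iterations, studied in [13], is a separate question.

Section 2 fixes the setting, and Section 3 treats the rational model. The lower bounds are stated in Section 4. Section 5 gives bodies on both sides of the dichotomy. The proofs of the theorems are in the appendices.

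## 2. Problem statement

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded domain with $C^{1,1}$-boundary $\Gamma$ and outer normal $\nu$. The clamped part $\Gamma_d$ and the region of possible contact $\Gamma_c$ are nonempty open subsets of $\Gamma$ with Lipschitz edges and disjoint closures. The remainder is $\Gamma_n$. On $\mathbf Y=\{y\in H^1(\Omega)^n: y=0\text{ on }\Gamma_d\}$ we use the inner product

$$a(y,z)=\int_\Omega \lambda_L\operatorname{div}y\,\operatorname{div}z+2\mu_L\,\boldsymbol\epsilon(y):\boldsymbol\epsilon(z)\,dx$$

and its norm $\|\cdot\|_a$. Here $\boldsymbol\epsilon$ is the symmetric gradient and $\lambda_L,\mu_L>0$. We call $\mathcal B=(\Omega,\Gamma_d,\Gamma_c,\lambda_L,\mu_L)$ a *body*. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Gamma_c)$, and $v^\pm=\max(0,\pm v)$.

The normal trace $Ty=y\cdot\nu|_{\Gamma_c}$ maps $\mathbf Y$ onto $H^{1/2}(\Gamma_c)$ [8,16]. As a map into $L^2(\Gamma_c)$ it is compact and has dense range. A *contact problem* on $\mathcal B$ consists of a load functional $L$, given by square integrable forces in $\Omega$ and on $\Gamma_n$, and a gap $0\le d\in H^{1/2}(\Gamma_c)$. As in [16, Section 4.2], its path-value function is

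$$V(\gamma)=\min_{y\in\mathbf Y}\ \tfrac12a(y,y)-L(y)+\tfrac\gamma2\|(Ty-d)^+\|^2 .$$

The limit $\bar V=\lim_{\gamma\to\infty}V(\gamma)$ is finite. Let $y_0$ be the minimizer for $\gamma=0$ and let $g=Ty_0-d$ be its *overlap* with the foundation. We exclude the trivial case $g^+=0$. Substituting $y=y_0-u$ gives

$$W(\gamma):=V(\gamma)-V(0)=\min_{u\in\mathbf Y}\ \tfrac12\|u\|_a^2+\tfrac\gamma2\|(g-Tu)^+\|^2. \tag{1}$$

The compliance operator $G=TT^*$ maps a normal traction to the normal displacement it causes. The associated symmetric form on $H^{1/2}(\Gamma_c)$ is given by $\mathcal E(v,v)=\min\{\|y\|_a^2:Ty=v\}$, and $\mathcal E(G\phi,v)=(\phi,v)$. We say that $\mathcal B$ satisfies the *maximum principle* if

$$\mathcal E(v^+,v^-)\le0\quad\text{for all }v\in H^{1/2}(\Gamma_c). \tag{MP}$$

This is the first Beurling–Deny condition [12].

We need one regularity result [15, Section 5]. Suppose that an $H^1$-solution of the homogeneous Lamé system has bounded traction on an open $C^1$-portion of the boundary. Then it is Hölder continuous up to compact subsets of that portion, with a bound in terms of its $H^1$-norm and the supremum of the traction. Consequently, for some $\alpha>0$,

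$$\|G\phi\|_{C^{0,\alpha}(\overline\Gamma_c)}\le C\|\phi\|_{L^\infty(\Gamma_c)}. \tag{2}$$

## 3. The path-value function and its rational model

The model of [6,16] matches $V(0)$, $V(\gamma^\star)$ and $\dot V(\gamma^\star)$ at a support point $\gamma^\star>0$. After subtraction of $V(0)$ it reads

$$M_\star(\gamma)=\frac{C_\star\gamma}{E+\gamma},\qquad M_\star(\gamma^\star)=W(\gamma^\star),\quad \dot M_\star(\gamma^\star)=\dot W(\gamma^\star).$$

Given $\tau^k\in(0,1)$, the aim of the update in [16, (10)–(12)] is $\bar V-V(\gamma^{k+1})\le\tau^k(\bar V-V(\gamma^k))$. Imposing equality for the model with $\gamma^\star=\gamma^k$ gives

$$\gamma^{k+1}=(E+\gamma^k)/\tau^k-E. \tag{3}$$

Let $\mathcal W$ be the set of $U\in C^1(0,\infty)$ such that $0<\gamma\dot U<U$ and both $U$ and $\gamma/U$ are concave. The following result is proved in Appendix A.

**Theorem 1.** *For every contact problem, $W\in\mathcal W$, and*

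$$1\le \frac{W(\gamma)}{M_\star(\gamma)}\le\cosh^2\Big(\frac12\log\frac{\gamma}{\gamma^\star}\Big)\quad\text{for all }\gamma>0. \tag{4}$$

*The update (3) satisfies*

$$\bar V-V(\gamma^{k+1})\ge\tau^k\big(\bar V-V(\gamma^k)\big), \tag{5}$$

*with equality only if $W=M_\star$ on $[\gamma^k,\infty)$.*

Thus a good match near the support point is guaranteed for all geometries, materials and data. The error always has the same sign, and the update errs on the side of too small a parameter.

## 4. Towards optimal model functions

Let $I=[\gamma_-,\gamma_+]$ with $0<\gamma_-<\gamma_+<\infty$, and put $\ell=\log(\gamma_+/\gamma_-)$. For $N\ge1$, an *$N$-scheme* evaluates $(W,\dot W)$ at $\gamma_\pm$ and at no more than $N-1$ further nodes in $I$. It then returns a positive function $M$ on $I$. Each node, as well as $M$, is an arbitrary function of the values obtained before. For a family $\mathcal F$ of bodies we define

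$$e_N(\mathcal F,I)=\inf_{N\text{-schemes}}\ \sup_{\text{contact problems on bodies in }\mathcal F}\ \sup_{\gamma\in I}\Big|\log\frac{M(\gamma)}{W(\gamma)}\Big| .$$

The scheme may be tailored to $\mathcal F$. Least squares fits, splines and rational models of higher degree are all covered.

Take nodes equidistant in $\log\gamma$ and use the rational model of the nearest node. By (4), the error is at most

$$2\log\cosh\frac{\ell}{4N}\le\frac{\ell^2}{16N^2}. \tag{6}$$

The constant can be lowered; see Appendix A.

**Lemma 2.** *For every family of bodies, $e_N(\mathcal F,I)\le2\log\cosh\dfrac{\ell}{8N}$.*

### 4.1. A fixed body

Whether the order can be improved is decided by (MP).

**Theorem 3.** *For every body $\mathcal B$ there is $\gamma_0>0$ with the following property. For every $I\subset(\gamma_0,\infty)$ there are $c,C>0$ such that, for all $N\ge1$,*

$$cN^{-3}\le e_N(\{\mathcal B\},I)\le CN^{-3}\quad\text{if (MP) holds},$$

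$$cN^{-2}\le e_N(\{\mathcal B\},I)\le CN^{-2}\quad\text{if (MP) fails}.$$

*The upper bounds hold for every $I\subset(0,\infty)$.*

The proof is in Appendices B and C. Its mechanism is as follows. Under (MP), contact can only be lost as $\gamma$ grows, so $\ddot W$ can change abruptly in one direction only. Such a change leaves a trace in the values at the neighboring nodes, and bisection locates it. If (MP) fails, one part of the surface can move into the foundation while another withdraws. Then $\ddot W$ can change abruptly in both directions, and a bump of height $cN^{-2}$ can be hidden between two nodes.

### 4.2. Bodies with a small clamp

Fix $\Omega$, $\Gamma_c$ and the material, and assume:

**(S)** $\Gamma_c$ contains a flat open piece, and the normal line through some point of this piece meets $\Gamma$ in a point $x_0\notin\overline\Gamma_c$.

Let $\mathcal B_\delta$ be the body with $\Gamma_d=\{x\in\Gamma:|x-x_0|<\delta\}$. Put $\mathcal F_0=\{\mathcal B_\delta:0<\delta<\delta_0\}$ for any sufficiently small $\delta_0$. The next theorem is proved in Appendix D.

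**Theorem 4.** *Assume (S).*

(i) *Let $U\in\mathcal W$, $I$ and $\varepsilon>0$ be given. For all sufficiently small $\delta$ there is a contact problem on $\mathcal B_\delta$ with $\|W-U\|_{C^1(I)}\le\varepsilon$.*

(ii) *For every $I$ and $N\ge1$,*

$$e_N(\mathcal F_0,I)=2\log\cosh\frac{\ell}{8N}.$$

(iii) *Let a deterministic rule generate positive parameters $\gamma^0,\gamma^1,\dots$ from the values of $(W,\dot W)$ at the preceding ones. For all $k$ and $q<1$ there is a contact problem on a body in $\mathcal F_0$ with $\bar V-V(\gamma^j)\ge q(\bar V-V(0))$ for all $j\le k$.*

By (i), the two concavity conditions describe the closure of the set of path-value functions on $I$. Since $\cosh2x\le\cosh^4x$, part (ii) and (6) show that the rational model is optimal on $\mathcal F_0$ up to a factor of four. By (iii), no replacement for (3) that uses the same information can guarantee any reduction factor below one on $\mathcal F_0$.

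## 5. Examples

**Example 1 (small clamps).** Under (S), the body $\mathcal B_\delta$ violates (MP) for all small $\delta$. Indeed, by Lemma 6 below, (MP) makes $W-\gamma\dot W$ a convex function of $1/\gamma$, and this property passes to $C^1$-limits. It fails for the function $U_+\in\mathcal W$ of Appendix D, whose second derivative has an upward jump. Now apply Theorem 4(i).

**Example 2 (nearly incompressible materials).** Fix $\Omega$, $\Gamma_d$ and $\mu_L$. Then (MP) fails if $\lambda_L$ is large and $\Gamma_n$ has sufficiently small measure.

To see this, note that (MP) makes $G$ positivity preserving (Appendix C.1). Hence $(G\phi,\phi)\le(G1,1)$ whenever $|\phi|\le1$. As $\Gamma_c$ exhausts $\Gamma\setminus\overline\Gamma_d$,

$$(G1,1)\to\sup_{y\neq0}\frac{(\int_\Omega\operatorname{div}y)^2}{a(y,y)}\le\frac{|\Omega|}{\lambda_L}.$$

Now fix a divergence-free $y\in\mathbf Y$ with nonzero normal trace and take $\phi=\operatorname{sign}(y\cdot\nu)$. Then $(G\phi,\phi)\ge(\int_{\Gamma_c}|y\cdot\nu|)^2/a(y,y)$. The limit of this bound is positive and independent of $\lambda_L$, which gives a contradiction for large $\lambda_L$.

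**Example 3 (short contact segments).** Let $n=2$, and let $\Gamma$ be straight near a point outside $\overline\Gamma_d$. If $\Gamma_c=(-h,h)$ is a segment centered at this point, then (MP) holds for small $h$.

Subtracting a cut-off Flamant solution [7] and using elliptic regularity shows that $G$ has the kernel $-c_0\log|x-x'|+S(x,x')$, with $c_0>0$ and $S$ smooth. The substitution $x=h\cos\alpha$ identifies $H^{1/2}(\Gamma_c)$ with the even $H^{1/2}$-functions on the circle (see [17]). It turns the kernel into

$$L_h+2c_0\sum_{j\ge1}\frac{\cos j\alpha\,\cos j\alpha'}{j}+S_h(\alpha,\alpha'),$$

where $L_h\to\infty$ and $S_h\to0$ in $C^\infty$ as $h\to0$.

The first two terms define a diagonal operator $G_0$. Its inverse has eigenvalues proportional to $j$ for $j\ge1$, and the eigenvalue $O(1/L_h)$ on constants. By a Neumann series, the kernel of $G^{-1}-G_0^{-1}$ tends to zero uniformly. The Douglas formula for the $H^{1/2}$-seminorm now gives, with $c_1>0$ and all integrals over the circle,

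$$\mathcal E(v^+,v^-)=\iint\Big(o(1)-\frac{c_1}{\sin^2((\alpha-\alpha')/2)}\Big)v^+(\alpha)v^-(\alpha')\,d\alpha\,d\alpha'\le0 .$$

## Appendix A. Proofs of Theorem 1 and Lemma 2

**Proof of Theorem 1.** By (1), $W$ is a minimum of affine functions and hence concave. The minimizer $u_\gamma$ depends continuously on $\gamma$ and satisfies $u_\gamma=\gamma T^*(g-Tu_\gamma)^+$. Thus $W\in C^1$, with

$$\dot W=\tfrac12\|(g-Tu_\gamma)^+\|^2,\qquad W-\gamma\dot W=\tfrac12\|u_\gamma\|_a^2 .$$

Both quantities are positive, because $T^*$ is injective and $g^+\ne0$. By duality,

$$W(\gamma)=\max_{\lambda\ge0}\ (g,\lambda)-\tfrac12(G\lambda,\lambda)-\tfrac1{2\gamma}\|\lambda\|^2 .$$

Maximizing first along rays, we obtain

$$\frac{\gamma}{2W(\gamma)}=\min\big\{\|\lambda\|^2+\gamma(G\lambda,\lambda):\ \lambda\ge0,\ (g,\lambda)=1\big\}.$$

Hence $\gamma/W$ is concave and $W\in\mathcal W$.

The affine function $\gamma/M_\star=(E+\gamma)/C_\star$ is the tangent of $\gamma/W$ at $\gamma^\star$, so $M_\star\le W$. Put $r=\gamma/\gamma^\star$ and $\theta=\gamma^\star\dot W(\gamma^\star)/W(\gamma^\star)$. Then

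$$M_\star(\gamma)=\frac{W(\gamma^\star)\,r}{\theta+(1-\theta)r},\qquad W(\gamma)\le W(\gamma^\star)(1-\theta+\theta r).$$

Therefore $W/M_\star\le1+\theta(1-\theta)(r-1)^2/r\le(1+r)^2/(4r)$, which is (4).

Let $\bar W=\bar V-V(0)$. The function $\gamma/W-\gamma/\bar W$ is concave and nonnegative on $(0,\infty)$, hence nondecreasing. Together with $M_\star\le W$ this yields

$$\frac{\bar W-W(\gamma^{k+1})}{\bar W-W(\gamma^k)}\ge\frac{\gamma^k/W(\gamma^k)}{\gamma^{k+1}/W(\gamma^{k+1})}\ge\frac{E+\gamma^k}{E+\gamma^{k+1}}=\tau^k .$$

In case of equality, $\gamma/W-\gamma/\bar W$ is constant on $[\gamma^k,\infty)$. Then $\gamma/W$ coincides there with its tangent. ∎

For a function $U$ with $0<\gamma\dot U<U$, put $\theta=\gamma\dot U/U$ and $\zeta=\log(\theta/(1-\theta))$. Let primes denote derivatives with respect to $\log\gamma$. Then

$$(\log U)'=\theta=\tfrac12+\tfrac12\tanh(\zeta/2),\qquad \gamma^2\ddot U/U=\theta(1-\theta)(\zeta'-1).$$

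Replacing $U$ by $\gamma/U$ changes the sign of $\zeta$. Reading second derivatives as measures, we conclude that $U\in\mathcal W$ if and only if $\zeta$ is 1-Lipschitz in $\log\gamma$. In particular,

$$0\le-\gamma^2\ddot U\le U/2\quad\text{for }U\in\mathcal W. \tag{A.1}$$

**Proof of Lemma 2.** Use nodes with spacing $h=\ell/N$ in $\log\gamma$. Let $U_1,U_2\in\mathcal W$ have the same nodal data, and put $\Delta=\log(U_1/U_2)$. We have $\zeta_1=\zeta_2$ at a maximum point of $|\Delta|$ on $I$, and also at the nearest node. These two points are at most $h/2$ apart. At a point between them, at distance $x$ from the nearer one,

$$|\Delta'|\le\tanh(|\zeta_1-\zeta_2|/4)\le\tanh(x/2).$$

Hence $|\Delta|\le2\int_0^{h/4}\tanh(x/2)\,dx=4\log\cosh(h/8)$. The scheme returns the geometric mean of the pointwise supremum and infimum of all members of $\mathcal W$ with the observed data. ∎

## Appendix B. Layered overlaps

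We relax the problem by allowing a distribution of heights at each surface point, as in statistical models of rough contact [4] and in the theory of Young measures. A *layered overlap* is a function $g\in L^2(\Gamma_c\times(0,1))$, and

$$W_g(\gamma)=\min_{u\in\mathbf Y}\ \tfrac12\|u\|_a^2+\frac\gamma2\int_{\Gamma_c}\int_0^1\big((g(x,\omega)-Tu(x))^+\big)^2\,d\omega\,dx .$$

The minimizer is characterized by

$$u=\gamma T^*v,\qquad v=\int_0^1(g-Tu)^+\,d\omega. \tag{B.1}$$

The proof in Appendix A shows that $W_g\in\mathcal W$ unless $W_g\equiv0$, with the corresponding formulas for $\dot W_g$ and $W_g-\gamma\dot W_g$. By the triangle inequality,

$$\big|\sqrt{2W_g(\gamma)}-\sqrt{2W_{\tilde g}(\gamma)}\big|\le\sqrt\gamma\,\|g-\tilde g\|_{L^2}. \tag{B.2}$$

The next lemma returns to ordinary contact problems while keeping finitely many data exact. For a finite, possibly empty, set of nodes in $I$, let $\Lambda:C^1(I)\to\mathbb R^m$ collect the values and first derivatives at the nodes. Choose smooth functions $b_i$ such that $\Lambda b_i$ is the $i$th unit vector, and write $U_\xi=U+\sum_i\xi_ib_i$.

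**Lemma 5.** *Let $U\in C^{1,1}(I)$ be positive and let $\eta,\varepsilon>0$. There is $\varepsilon'>0$ with the following property. Suppose that a body carries an $L^2$-continuous family of layered overlaps $g_\xi$, $|\xi|\le\eta$, with $\|W_{g_\xi}-U_\xi\|_{C(I)}\le\varepsilon'$. Then it carries a contact problem with Lipschitz gap such that*

$$\Lambda W=\Lambda U,\qquad\|W-U\|_{C^1(I)}\le\varepsilon .$$

**Proof.** *Step 1: every Lipschitz function $g$ on $\overline\Gamma_c$ is an overlap.* Choose a smooth vector field $\psi$ that vanishes near $\overline\Gamma_d$ and has $\psi\cdot\nu\ge1$ on $\Gamma_c$. A field $\psi_1\in(H^2\cap H^1_0)^n$ has the traction $(\mu_L\mathrm{Id}+(\lambda_L+\mu_L)\nu\nu^\top)\partial_\nu\psi_1$. Its normal derivative can be prescribed in $H^{1/2}(\Gamma)^n$ [5, Theorem 1.5.1.2], so we can make $\psi+\psi_1$ traction-free on $\Gamma$. This field is the response to a volume force in $L^2$. Multiply that force by a constant $K\ge\max g^+$ and set $d=K\psi\cdot\nu-g\ge0$.

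*Step 2: removing the layers.* The family $g_\xi$ is compact in $L^2$. By (B.2) we may project it onto the polynomials in $(x,\omega)$ of a fixed large degree, with an arbitrarily small change of $W_{g_\xi}$ on $I$. Choose a unit vector $e$ with $\nu\ne\pm e$ a.e. on $\Gamma_c$; only countably many vectors are excluded. Put

$$\omega_j(x)=\operatorname{dist}(j\,e\cdot x,2\mathbb Z),\qquad g_{\xi,j}(x)=g_\xi(x,\omega_j(x)).$$

Where $\nu\neq\pm e$, the function $e\cdot x$ is a local coordinate on $\Gamma$. Periodic averaging therefore gives $\int F(x,\omega_j(x))\,dx\to\iint F\,d\omega\,dx$ for all $F\in C(\overline\Gamma_c\times[0,1])$. In particular,

$$\|(g_{\xi,j}-p)^+\|\to\|(g_\xi-p)^+\|_{L^2(\Gamma_c\times(0,1))}$$

for continuous $p$. By equicontinuity, this holds uniformly in $\xi$ and for $p$ in compact subsets of $L^2(\Gamma_c)$. All minimizers are bounded in $\mathbf Y$, and $T$ is compact. Thus for large $j$ the value functions $W_\xi$ of the Lipschitz overlaps $g_{\xi,j}$ satisfy $\|W_\xi-U_\xi\|_{C(I)}\le2\varepsilon'$.

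*Step 3: matching the data.* By (A.1) and interpolation, $\|W_\xi-U_\xi\|_{C^1(I)}\le C\sqrt{\varepsilon'}$ for $\varepsilon'\le1$, with $C$ independent of the body. In the same way, $\xi\mapsto W_\xi$ is continuous into $C^1(I)$. For small $\varepsilon'$, the map

$$\xi\mapsto\Lambda(U_\xi-W_\xi)=\xi+\Lambda U-\Lambda W_\xi$$

sends the ball $|\xi|\le\eta$ into itself. At a Brouwer fixed point, $\Lambda W_\xi=\Lambda U$ and $|\xi|\le C\sqrt{\varepsilon'}$. ∎

## Appendix C. Proof of Theorem 3

Let $X$ be the space of bounded Borel functions on $\Gamma_c$ with the supremum norm. By (2), $G$ is compact on $X$. Let $0\le\rho\in X$. Testing $z+\gamma G\rho z=0$ with $\rho z$ gives $\rho z=0$ a.e., and then $z=0$. So $\mathrm{Id}+\gamma G\rho$ is injective on $L^2$ and invertible on $X$.

Put $R(\gamma,\rho)=(\mathrm{Id}+\gamma G\rho)^{-1}G$. Then $z=R(\gamma,\rho)v$ satisfies

$$\mathcal E(z,w)+\gamma(\rho z,w)=(v,w)\quad\text{for all }w\in H^{1/2}(\Gamma_c). \tag{C.1}$$

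In particular, $R$ is symmetric. A *trajectory* is a $C^1$-curve $\gamma\mapsto(v,\rho)\in X^2$ with $\rho\ge0$ and

$$\dot v=-\rho z,\qquad z=R(\gamma,\rho)v. \tag{C.2}$$

Along a trajectory, $p=\gamma Gv$ satisfies $\dot p=Gv-\gamma G\rho z=z$. Since $\dot R=-R(\rho+\gamma\dot\rho)R$, we also have

$$-\frac{d}{d\gamma}(v,z)=\int_{\Gamma_c}(3\rho+\gamma\dot\rho)z^2\,dx. \tag{C.3}$$

### C.1. The upper bounds

The bound $CN^{-2}$ follows from Lemma 2. Assume now (MP). Then $v\ge0$ implies $z=R(\gamma,\rho)v\ge0$, because (C.1) gives

$$0\le\mathcal E(z,z^-)\le-\mathcal E(z^-,z^-).$$

For $\rho=0$, this shows that $G$ preserves positivity.

**Lemma 6.** *Under (MP), the function $P(t)=tW(1/t)$ has a convex derivative.*

**Proof.** By (B.2) and (A.1), it suffices to treat layered overlaps $g(x)+k(\omega)$, where $g\in X$ and the distribution of $k$ has a smooth, compactly supported density. The function $\Phi(s)=\int_0^1(s+k(\omega))^+d\omega$ is smooth, nonnegative and convex, with $0\le\Phi'\le1$. By (B.1), $p=Tu_\gamma$ is the unique solution of $p=\gamma G\Phi(g-p)$.

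Write $\Phi(g-p)=\Phi(g)-\tilde\rho p$ with $0\le\tilde\rho\le1$. Then $p=\gamma R(\gamma,\tilde\rho)\Phi(g)\in X$. By the implicit function theorem in $X$, $p$ is smooth in $\gamma$. The functions $v=\Phi(g-p)$ and $\rho=\Phi'(g-p)$ form a trajectory, and $\ddot W=-(v,z)$.

Since $z\ge0$, we have $\dot\rho=-\Phi''(g-p)z\le0$. By (C.3) and (C.1),

$$\gamma\dddot W\le3\gamma(\rho z,z)\le3(v,z)=-3\ddot W .$$

So $\gamma^3\ddot W$ is nonincreasing. With $\gamma=1/t$ we have $P'(t)=W-\gamma\dot W$ and $P''(t)=\gamma^3\ddot W$. Thus $P''$ is nondecreasing. ∎

A scheme may divide all data by $W(\gamma_-)$. After this normalization, $1\le W\le e^\ell$ on $I$. By (A.1), $P\ge c$ and $|P''|\le C$ on $[1/\gamma_+,1/\gamma_-]$, with constants depending only on $I$. Hence the nonnegative measure $P'''$ has mass at most $C$ in the interior of this interval.

For a cell $K=[t_0,t_1]$, the number

$$D_K=\tfrac12|K|\big(P'(t_0)+P'(t_1)\big)-P(t_1)+P(t_0)$$

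can be computed from the data at its end points. Integrating the chord of $P'$ from $t_0$ gives a function $\tilde P$ with $0\le\tilde P-P\le D_K$ on $K$. The error formula for the trapezoidal rule gives $D_K\le|K|^2P'''(\operatorname{int}K)/8$.

Start with the whole interval and bisect every cell with $D_K>\varepsilon$. At level $j$, at most $\min(2^j,C4^{-j}/\varepsilon)$ cells are bisected. Summing over $j$ gives at most $C\varepsilon^{-1/3}$ interior nodes, and the resulting model has logarithmic error at most $C\varepsilon$. This proves $e_N\le CN^{-3}$.

### C.2. A test traction

The next lemma is a variant of the classical link between the Beurling–Deny condition and the domination principle of potential theory.

**Lemma 7.** *There are a Borel set $B_+$ of positive measure, $c_0>0$ and $\phi\in X$ with $|\phi|\le1$, such that $\phi=0$ outside $B_+$ and $G\phi\ge c_0$ on $B_+$. If (MP) fails, they can be chosen so that also $G\phi\le-c_0$ on a Borel set $B_-$ of positive measure.*

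If (MP) holds, we put $B_-=\emptyset$.

**Proof.** If (MP) fails, choose $w$ with $\mathcal E(w^+,w^-)>0$. Otherwise take $w=1$. Put $\psi(s)=(s^+)^2/(1+(s^+)^2)$, and let $z_j$ minimize

$$\mathcal E(z,z)+j\|\psi(z)-\psi(w)\|^2$$

over $H^{1/2}(\Gamma_c)$. A minimizer exists by the compact embedding into $L^2$. The Euler equation is $z_j=G\phi_j$, where

$$\phi_j=-j(\psi(z_j)-\psi(w))\psi'(z_j),\qquad|\phi_j|\le j\min(1,2z_j^+).$$

By (2), $z_j$ is continuous.

The penalty vanishes at $w_t=w^+-tw^-$ for all $t\ge0$. Hence a subsequence of $(z_j)$ converges weakly, and in $L^2$, to some $z$ with $z^+=w^+$ and $\mathcal E(z,z)\le\mathcal E(w_t,w_t)$. If (MP) fails, the last quantity is smaller than $\mathcal E(w^+,w^+)$ for small $t>0$, so $z^-\neq0$. We can therefore fix $j$ with $z_j^+\ne0$ and, if (MP) fails, $z_j^-\ne0$.

For $c>0$ put $B_+=\{z_j>2c\}$ and $\phi=\phi_j\chi_{B_+}$. The functions $(\phi_j-\phi)/c$ are bounded by $4j$ and vanish outside $\{0<z_j\le2c\}$. They tend to zero in $L^2$ as $c\to0$, so by (2) their images under $G$ tend to zero uniformly. Thus $|G\phi-z_j|\le c$ for small $c$. If (MP) fails, take $B_-=\{z_j<-2c\}$. Finally, rescale $\phi$. ∎

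### C.3. Prescribing the value function

For $b\in C^3(J)$, let $|b|_*=\int_J|\dddot b|$ if (MP) fails, and $|b|_*=\max_J|\dddot b|$ if it holds.

**Lemma 8.** *There is $\gamma_0>0$ such that for every $J=[\gamma_0,\gamma_+]$ there are a positive $W_*\in C^3(J)$ and $\eta_*>0$ with the following property. If $b\in C^3(J)$ vanishes near $\gamma_0$ and $|b|_*\le\eta_*$, then $W_*+b=W_g$ on $J$ for a layered overlap $g$. The map $b\mapsto g$ is continuous from $C^3(J)$ to $L^2$.*

**Proof.** Put $B=B_+\cup B_-$. Call a trajectory on $J$ *admissible* if $v=\rho=0$ outside $B$ and, for some $c>0$,

$$v\ge c,\quad c\le\rho\le1-c\ \text{ on }B,\qquad\pm z\ge c,\quad\pm\dot\rho\le0\ \text{ on }B_\pm .$$

*Step 1: admissible trajectories come from layered overlaps.* For $x\in B$, the function $p_\gamma(x)$ is strictly monotone in $\gamma$, and $\rho_\gamma(x)$ is monotone in the opposite direction. Let $\bar\gamma(x)$ be the end point of $J$ at which $p_\gamma(x)$ is largest. Denote the values there by $\bar p,\bar v,\bar\rho$. For $\beta\in(0,1)$ and a constant $K>\sup|p|$, define

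$$g(x,\omega)=\begin{cases}\bar p+(1+\beta)\bar v/\bar\rho,&0<\omega<\bar\rho/2,\\ \bar p+(1-\beta)\bar v/\bar\rho,&\bar\rho/2\le\omega<\bar\rho,\\ \max\{p_\gamma(x):\gamma\in J,\ \rho_\gamma(x)\ge\omega\},&\bar\rho\le\omega\le\max_\gamma\rho_\gamma(x),\\ -K,&\text{otherwise}.\end{cases}$$

Put $g=-K$ for $x\notin B$. By monotonicity and continuity, the set $\{\omega:g(x,\omega)>p_\gamma(x)\}$ has measure $\rho_\gamma(x)$. Integrating this distribution function and using $\dot p=z$, we obtain on $B$

$$\int_0^1(g-p_\gamma)^+d\omega=\bar v+\int_\gamma^{\bar\gamma}\rho z\,d\gamma'=v_\gamma .$$

By (B.1), $\gamma T^*v_\gamma$ is the minimizer. A second integration gives

$$\dot W_g(\gamma)=\int_B\Big(\frac{1+\beta^2}{2}\frac{\bar v^2}{\bar\rho}+\int_\gamma^{\bar\gamma}vz\,d\gamma'\Big)dx. \tag{C.4}$$

Together with (C.3), we have

$$W_g-\gamma\dot W_g=\tfrac12\gamma^2(Gv,v),\qquad\ddot W_g=-(v,z),\qquad\dddot W_g=\int(3\rho+\gamma\dot\rho)z^2dx. \tag{C.5}$$

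*Step 2: a reference trajectory.* Let $\kappa=c_0/4$. Define $s=s(\gamma)>0$ by $1/\gamma=\kappa(s+2s^2)$, and define $\gamma_0$ by $s(\gamma_0)=1/12$. For $\gamma\ge\gamma_0$ put

$$v=\gamma^{-1}(\chi_{B_+}-s\phi),\qquad\rho=\frac{\partial_sv}{G\phi}\ \text{ on }B_+,\qquad\rho=0\ \text{ elsewhere}.$$

On $B_+$ we have $v=\kappa(s+2s^2)(1-s\phi)$, so that

$$\partial_sv=\kappa\big(1+(4-2\phi)s-6\phi s^2\big)\in[\kappa,2\kappa],\qquad\partial_s^2v\ge\kappa .$$

The function $p=\gamma Gv$ satisfies $\dot p=-\dot s\,G\phi$ and $\dot v=-\rho\dot p$. Hence $\dot p=R(\gamma,\rho)v$, and $(v,\rho)$ is a trajectory. Since $\dot s<0$, the function $z=\dot p$ has the required strict signs on $B_\pm$. On $B_+$ we have $\rho\le1/2$, and $v$, $\rho$ and $-\dot\rho$ have positive lower bounds for $\gamma\in J$.

Now add $\iota\chi_{B_-}$, with a small $\iota>0$, to $\rho$ and to the initial value $v_{\gamma_0}$, and solve the linear equation (C.2) again. The strict inequalities persist on $J$. On $B_-$ we have $\dot v\ge0$, hence $v\ge\iota$. The result is an admissible trajectory $(v^*,\rho^*)$ with $\dot\rho^*\le-c$ on $B_+$. Let $W_*$ be its value function from Step 1, with $\beta=1/2$.

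*Step 3: steering the third derivative.* We look for $v$ and scalar functions $\alpha_\pm$, with

$$\rho=\rho^*+\alpha_-\chi_{B_-}-\alpha_+\chi_{B_+},\qquad v_{\gamma_0}=v^*_{\gamma_0},\qquad\alpha_\pm(\gamma_0)=0 .$$

With $z=R(\gamma,\rho)v$, put

$$D=\dddot W_*-\int(3\rho+\gamma\dot\rho^*)z^2dx,\qquad q_\pm=\gamma\int_{B_\pm}z^2dx .$$

These functions are continuous in $\gamma$ and uniformly Lipschitz in $(v,\alpha)$ near the curve $(v^*,0)$. On that curve $D=0$. Near it, $q_+\ge c$, and also $q_-\ge c$ if (MP) fails. We couple (C.2) with

$$\dot\alpha_-=(D+\dddot b)^+/q_-,\quad\dot\alpha_+=(D+\dddot b)^-/q_+\qquad\text{if (MP) fails},$$

$$\dot\alpha_-=0,\quad\dot\alpha_+=-(D+\dddot b)/q_+\qquad\text{if (MP) holds}.$$

By the Picard–Lindelöf theorem in $X\times\mathbb R^2$ and Gronwall's lemma, for small $\eta_*$ the solution exists on $J$, depends continuously on $b$, and satisfies

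$$\|v-v^*\|_X+|\alpha|\le C\int_J|\dddot b| .$$

It is admissible for small $\eta_*$. Only the sign of $\dot\rho$ needs checking. In the first case it follows from $\dot\alpha_\pm\ge0$. In the second it follows from $|\dot\alpha_+|\le C|b|_*$ and $\dot\rho^*\le-c$ on $B_+$.

In both cases $q_-\dot\alpha_--q_+\dot\alpha_+=D+\dddot b$. By (C.5), the overlap from Step 1 satisfies $\dddot W_g=\dddot W_*+\dddot b$. At $\gamma_0$, the quantities $W_g-\gamma\dot W_g$ and $\ddot W_g$ equal those of $W_*$. By (C.4), for small $\eta_*$ there is a unique $\beta\in(0,1)$ with $\dot W_g(\gamma_0)=\dot W_*(\gamma_0)$, and it depends continuously on $b$. With this choice, $W_g=W_*+b$ on $J$.

Finally, use the same $K$ for all $b$. If $b_j\to b$, then $p,v,\rho,\beta$ converge uniformly. For fixed $x$, the overlaps then converge at every $\omega$, except possibly at the three break points and at the countably many values that $\gamma\mapsto\rho_\gamma(x)$ takes more than once. Dominated convergence gives continuity in $L^2$. ∎

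### C.4. The lower bounds

Let $I\subset(\gamma_0,\infty)$ and run a given $N$-scheme on $W_*$. Some open subinterval $(\gamma',\gamma'+h)$ of $I$, with $h=|I|/N$, contains no node. Fix $\varphi\in C_c^\infty(0,1)$ with $\varphi(1/2)=1$. Put $r=2$ if (MP) fails and $r=3$ if it holds, and let

$$b(\gamma)=c\,h^r\varphi\big((\gamma-\gamma')/h\big).$$

The number $|b|_*$ does not depend on $h$. Choose $c>0$ so that $|b|_*=\eta_*/2$.

Take the functions $b_i$ of Appendix B for the nodes used, and extend them smoothly to $J$ so that they vanish near $\gamma_0$. Lemma 8 realizes $W_*\pm b+\sum\xi_ib_i$ for small $|\xi|$, continuously in $\xi$. By Lemma 5 there are two contact problems on $\mathcal B$ with exactly the nodal data of $W_*$, whose value functions are arbitrarily close to $W_*+b$ and $W_*-b$.

The scheme chooses the same nodes and returns the same model for both. Evaluating at $\gamma'+h/2$, we see that its worst-case error is at least

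$$\frac12\log\frac{W_*+b}{W_*-b}\ge\frac{c\,h^r}{\max_IW_*}.$$

This completes the proof of Theorem 3. ∎

## Appendix D. Proof of Theorem 4

A body with a small clamp rotates much more easily than it translates, and translates much more easily than it deforms. We use it as a rigid lever on a spring.

**Lemma 9.** *Assume (S). Let $U_\xi$ be a family of restrictions to $I$ of functions in $\mathcal W$, continuous in $C^1(I)$ over a compact parameter set. Let $\varepsilon>0$. For all small $\delta$ there is a continuous family of layered overlaps $g_\xi$ on $\mathcal B_\delta$ with $\|W_{g_\xi}-U_\xi\|_{C(I)}\le\varepsilon$.*

**Proof.** We suppress $\xi$. Choose coordinates such that $Q=(-c,c)^{n-1}\times\{0\}\subset\Gamma_c$, $\nu=e_n$ on $Q$, and $x_0$ lies on the $x_n$-axis. Write $x'=(x_1,\dots,x_{n-1})/c$ and $s=x_1/c$.

*Step 1: a convex program in two variables.* Put

$$r_\gamma=(2\dot U)^{1/2},\qquad t_\gamma=\big(2(U-\gamma\dot U)\big)^{1/2},\qquad\beta_\gamma=\frac{t_\gamma}{\gamma r_\gamma}=(\gamma e^\zeta)^{-1/2}.$$

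Then $\dot t_\gamma\ge0$ and $\dot r_\gamma=-\beta_\gamma\dot t_\gamma$ a.e. Since $\zeta$ is 1-Lipschitz in $\log\gamma$, the function $\beta_\gamma$ is nonincreasing. Consequently, $A(\beta)=\min_{\gamma\in I}(r_\gamma+\beta t_\gamma)$ satisfies $A(\beta_\gamma)=r_\gamma+\beta_\gamma t_\gamma$.

Fix $0<\beta_-<\beta_+$ such that $[\beta_-,\beta_+]$ contains $\beta_\gamma$ for all $\gamma\in I$ and all $\xi$. Then, on $I$,

$$U(\gamma)=\min\big\{\tfrac12t^2+\tfrac\gamma2(r^+)^2:\ r+\beta t\ge A(\beta)\ \text{ for all }\beta\in[\beta_-,\beta_+]\big\}. \tag{D.1}$$

Indeed, $(t_\gamma,r_\gamma)$ is feasible and has the value $U(\gamma)$. The gradient of the objective there is $\gamma r_\gamma(\beta_\gamma,1)$, a positive multiple of the gradient of an active constraint.

*Step 2: a rigid lever.* Choose $0<\beta_0<\beta_-/2$ and put $\beta(s)=\beta_0(1+1/s)$. The set $S=\{s>0:\beta(s)\in[\beta_-,\beta_+]\}$ is a compact interval in $(0,1)$. On $Q$ define $g=sA(\beta(s))/\beta_0$ for $s\in S$, and $g=0$ otherwise. This function depends continuously on $\xi$. With $r=\beta_0(\vartheta_1-t)$,

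$$g-t-\vartheta_1s=\begin{cases}(s/\beta_0)\big(A(\beta(s))-r-\beta(s)t\big),&s\in S,\\ r/\beta_0,&s=-1.\end{cases} \tag{D.2}$$

For $j\ge2$, let the weight $\mu$ on $Q$ be constant with mass $j$ on $\{s\in S\}$, constant with mass $\beta_0^2$ on $\{s<-1+1/j\}$, and zero elsewhere. Consider

$$W^j(\gamma)=\min_{t\in\mathbb R,\ \vartheta\in\mathbb R^{n-1}}\ \tfrac12t^2+\frac\gamma2\int_Q\mu\big((g-t-\vartheta\cdot x')^+\big)^2dx .$$

By symmetry and convexity we may take $\vartheta=(\vartheta_1,0,\dots,0)$. Testing with $(t_\gamma,r_\gamma)$ gives $W^j\le U+O(1/j)$. The minimizers are therefore bounded: the first term bounds $t$, and the two strips bound $\vartheta_1$ from either side.

Consider any sequence $j\to\infty$ along which $(\gamma,\xi)$ and the minimizers converge. By (D.2), the limit is feasible for (D.1), and its objective value is at most $\liminf W^j$. Thus $W^j\to U$ uniformly in $\gamma$ and $\xi$. We fix a large $j$.

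*Step 3: the elastic body.* For $u\in H^1(\Omega)^n$, let $t+\vartheta\cdot x'$ be the $L^2(Q)$-projection of $u_n$ onto the affine functions, and put $\Pi u=(t,\vartheta)$. The $n$th component of a rigid motion is an affine function of $x'$ alone. Korn's inequality modulo rigid motions therefore gives

$$\|u_n-t-\vartheta\cdot x'\|_{H^1(\Omega)}\le C\|u\|_a, \tag{D.3}$$

with $C$ independent of $\delta$. Let $\mathbf Y_\delta$ be the displacement space of $\mathcal B_\delta$. Define the norm

$$|(t,\vartheta)|_\delta=\min\{\|u\|_a:u\in\mathbf Y_\delta,\ \Pi u=(t,\vartheta)\},\qquad\text{and put }\kappa_\delta=|(1,0)|_\delta .$$

Points have zero $H^1$-capacity, so cutting off $e_n$ near $x_0$ shows that $\kappa_\delta\to0$. Taking the trace on $\Gamma_d$ in (D.3) gives $\kappa_\delta\ge C^{-1}\delta^{(n-1)/2}$. Cutting off a rotation about $x_0$ within distance $2\delta$ gives $|(0,\vartheta)|_\delta\le C\delta^{n/2}|\vartheta|$. Hence

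$$\big|\,\kappa_\delta^{-1}|(t,\vartheta)|_\delta-|t|\,\big|\le C\delta^{1/2}|\vartheta|. \tag{D.4}$$

Now consider

$$W^{j,\delta}(\gamma)=\min_{u\in\mathbf Y_\delta}\ \frac{\|u\|_a^2}{2\kappa_\delta^2}+\frac\gamma2\int_Q\mu\big((g-Tu)^+\big)^2dx .$$

Comparison with $u=0$ shows that the minimizer has $\|u\|_a\le C\kappa_\delta$. By (D.3), $Tu=t+\vartheta\cdot x'+O(\kappa_\delta)$ in $L^2(Q)$. By (D.4), $|t|\le C+C\delta^{1/2}|\vartheta|$.

The origin is interior to the convex hull of the support of $\mu$. Therefore $\int\mu((\vartheta\cdot x')^-)^2\ge C^{-1}|\vartheta|^2$, which gives $|\vartheta|\le C(1+|t|)$. So $(t,\vartheta)$ stays bounded as $\delta\to0$, and (D.4) yields $W^{j,\delta}\ge W^j-o(1)$. For the reverse inequality, test with the field of least energy whose image under $\Pi$ is a minimizer from Step 2. Thus $W^{j,\delta}\to W^j$ uniformly in $\gamma$ and $\xi$.

*Step 4: the layered overlap.* For small $\delta$ we have $\kappa_\delta^2\mu\le1$. Put $g_\xi(x,\omega)=g(x)/\kappa_\delta$ if $x\in Q$ and $\omega<\kappa_\delta^2\mu(x)$, and $g_\xi=-K$ otherwise. If $u$ is the minimizer from Step 3, rescaling shows that

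$$0\le W_{g_\xi}-W^{j,\delta}\le\tfrac\gamma2\|(-K-Tu/\kappa_\delta)^+\|^2 .$$

For fixed $\delta$ the functions $Tu$ lie in a compact subset of $L^2(\Gamma_c)$. Hence the right-hand side tends to zero uniformly as $K\to\infty$. ∎

**Proof of Theorem 4.** Part (i) follows from Lemma 9 and from Lemma 5 with no nodes.

Suppose next that the function $\zeta$ of $U$ has Lipschitz constant less than one. Then, for any nodes and small $|\xi|$, the functions $U_\xi$ of Appendix B satisfy $|\zeta'|\le1$ on $I$. Continuing $\zeta$ by constants extends them to members of $\mathcal W$. By Lemmas 9 and 5, such a $U$ can be approximated on $\mathcal F_0$ with exact nodal data.

For (ii), run an $N$-scheme on $\sqrt\gamma$. In the variable $\log\gamma$, some open subinterval of length $h=\ell/N$ contains no node. Let $Z$ be continuous, vanish outside this subinterval, and have the slopes $1,-1,-1,1$ on its four quarters. For $0<\kappa<1$ put

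$$U_\pm(\gamma)=\sqrt\gamma\,\exp\Big(\pm\frac12\int_{-\infty}^{\log\gamma}\tanh\frac{\kappa Z(s)}2\,ds\Big).$$

These functions have $\zeta=\pm\kappa Z$ and equal $\sqrt\gamma$ outside the subinterval. At its midpoint,

$$\frac12\log\frac{U_+}{U_-}=\frac2\kappa\log\cosh\frac{\kappa h}8 .$$

Approximate $U_+$ and $U_-$ by contact problems with exact nodal data. The scheme cannot distinguish them, so its worst-case error is at least this number. Letting $\kappa\to1$ and using Lemma 2 proves (ii).

For (iii), apply the rule to $U=\sqrt\gamma$, for which $\zeta=0$. Choose $I$ to contain the resulting nodes $\gamma^0,\dots,\gamma^k$. There is a contact problem with the same nodal data and $W(\gamma_+)\ge\sqrt{\gamma_+}-1$. The rule generates the same parameters for it, and

$$\frac{\bar V-V(\gamma^j)}{\bar V-V(0)}\ge1-\frac{\sqrt{\gamma^j}}{\sqrt{\gamma_+}-1}\ge q\qquad(j\le k)$$

if $\gamma_+$ is large enough. ∎
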